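# An Infinite-Time Averaging Result for Almost Every Quasi-Periodically Forced Hamiltonian System

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider random differential equations on a torus, driven by bounded and polynomially mixing processes. The averaged equation is Hamiltonian and is forced quasi-periodically with a fixed Diophantine frequency. Take almost every $C^r$ Hamiltonian ($4\le r<\infty$, in the sense of prevalence), and almost every phase and initial point. We prove that the random solution with gain $t^{-\rho}$ is almost surely asymptotic to an exact solution of the averaged equation, provided $\rho_*\le\rho\le1$. The threshold $\rho_*<1$ depends only on the dimension, the smoothness, and the Diophantine and mixing exponents. No stability, hyperbolicity or ergodicity is assumed. The proof rests on a growth gap: along almost every trajectory of such a system, the linearized flow grows either exponentially or at most polynomially. An application to randomized simulation gives a power law for the shadowing time.

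## 1. Introduction

The averaging principle compares a rapidly fluctuating random equation with its mean over bounded intervals of the slow time (Khasminskii, 1966; Geman, 1979). Passing to the infinite interval usually requires an averaged flow that damps errors (cf. Kushner and Clark, 1978; Geman, 1979). Intrator (1990) proposed to drop this requirement, and to rely on a gain $t^{-\rho}$ whose decay is matched to the rate of mixing. This fails if the two solutions must start at the same point, because the averaged flow amplifies early errors (see Section 2). It remains to ask whether the random solution follows *some* averaged solution for all time.

This is a shadowing problem. For the gain $c/t$ the errors decay exponentially in the slow time, and the answer is positive under a spectral condition on the limit set (Hirsch, 1994; Benaïm and Hirsch, 1996; Benaïm, 2016). For $\rho<1$ the errors decay only polynomially, and the general theorems we know require uniform hyperbolicity (cf. Pilyugin, 1999).

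Without hyperbolicity, even the finite-time problem is largely conjectural. Hammel, Yorke and Grebogi (1988) conjectured that, for typical dissipative planar maps, orbits with errors $\delta$ are shadowed within $\delta^{1/2}$ for a time $\delta^{-1/2}$. Grebogi et al. (1990) made the same conjecture for planar Hamiltonian maps. Tikhomirov (2015) showed that better exponents, if valid for all pseudo-orbits, force structural stability. Monakov and Tikhomirov (2020) proved a power law for random pseudo-orbits of certain linear skew products. Sauer, Grebogi and Yorke (1997) argued that the exponent of such a law can be arbitrarily small when a Lyapunov exponent fluctuates about zero.

In this paper we show that this obstruction is absent for almost every quasi-periodically forced Hamiltonian system, in any dimension. For such a system a single polynomial rate of decay of the gain gives shadowing on $[0,\infty)$ from almost every initial point (Theorem 3.1). Nothing is assumed about the phase portrait, so invariant tori and chaotic regions may coexist. The main step is that a zero Lyapunov exponent forces polynomial growth (Theorem 3.2). Section 4 treats a constant gain, and gives a probabilistic form of the conjectured power law for this class, with a much smaller time exponent.

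Several of the tools have precedents. Resampling a single random coefficient is the idea of Wegner (1981) and of Aizenman and Molchanov (1993). Multiscale random functions of a quasi-periodic phase were used by Chulaevsky (2012) for Schrödinger operators. Comparing the growth at times $N$ and $2N$ follows Goldstein and Schlag (2001). Blumenthal, Xue and Young (2017) used absolutely continuous randomness, renewed independently at each step, to control nonlinear area-preserving maps. Shadowing by a right inverse of the linearized equation is standard (Chow and Palmer, 1992). We combine it with a homotopy in the manner of Moser (1965), which takes the place of the absolute continuity theorem of Pesin (1977).

## 2. Formulation and statement of the problem

Let $d=2n$, let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and let $J$ be the standard symplectic matrix. We write $|x-y|$ for distance and $|\Lambda|$ for Lebesgue measure. Fix integers $r\ge4$, $m\ge1$, $\tau\ge1$, and a vector $\alpha\in\mathbb R^m$ with

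$$\operatorname{dist}(l\alpha,\mathbb Z^m)\ge c_\alpha l^{-\tau},\qquad l=1,2,\dots,$$

for some $c_\alpha>0$. Almost every $\alpha$ qualifies with $\tau=2$. A Hamiltonian $U\in\mathcal B=C^r(\mathbb T^d\times\mathbb T\times\mathbb T^m)$ and a phase $\theta\in\mathbb T^m$ define the vector field

$$G(x,s)=J\nabla_xU(x,s,\theta+\alpha s).$$

The gain $\epsilon(t)$ is a positive, bounded, measurable function, and the slow time $s(t)=\int_0^t\epsilon$ tends to infinity. We compare the equations

$$\begin{aligned}\dot x&=\epsilon(t)H(x,\omega,t),& x(0)&=x_0,\\ \dot y&=\epsilon(t)G(y,s(t)),& y(0)&=y_0.\end{aligned}\tag{2.1}$$

The hypotheses on $H$ are:

1. $H$ is jointly measurable, and $\|H(\cdot,\omega,t)\|_{C^3}\le B$ for all $\omega,t$.
2. $E[H(x,\omega,t)]=G(x,s(t))$.
3. $H$ has Type II mixing (absolute regularity) with $\varphi(\delta)\le B\delta^{-\gamma}$, for some $0<\gamma<1$.

Here $\varphi(\delta)$ is the supremum over $t$ of the variation distance between two laws: the joint law of $H$ before time $t$ and after time $t+\delta$, and the product of its two marginals. We use only the resulting covariance bound $2\varphi(\delta)\|a\|_\infty\|a'\|_\infty$ for functions $a$ of that past and $a'$ of that future. The fluctuations $H-G$ need not be Hamiltonian or preserve volume.

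We use the notation below.

1. $\langle k\rangle=1+k$, and $\|v\|_p^2=\sum_k\langle k\rangle^{2p}|v_k|^2$ for a sequence of vectors.
2. $f_k$ is the flow of $dy/ds=G(y,s)$ from $s=k$ to $s=k+1$. Also $y_{k+1}=f_k(y_k)$, $A_k=Df_k(y_k)$ and $A_{l,k}=A_{l-1}\cdots A_k$.
3. $\sigma_1(M)\ge\dots\ge\sigma_d(M)$ are the singular values of $M$, and $\pi_i=\sigma_1\cdots\sigma_i$, $\pi_0=1$. For an $i$-dimensional subspace $F$, $\operatorname{vol}(M|F)$ is the factor by which $M$ multiplies volume in $F$. Its maximum over $F$ is $\pi_i(M)$.
4. $\lambda_i=\lim_l l^{-1}\log\sigma_i(A_{l,0})$ are the Lyapunov exponents. The map $T(y_0,\theta)=(y_1,\theta+\alpha)$ preserves Lebesgue measure, so the $\lambda_i$ exist almost everywhere and are $T$-invariant.
5. The exponents, which we do not try to optimize, are
$$\kappa_1=d^2\big[4+2d^2(r+2)(\tau+1)\big],\qquad \kappa=11\kappa_1+3,$$
$$\beta=\frac{\gamma}{3d+9},\qquad \nu=\frac{2\kappa+4}{\beta},\qquad\rho_*=\frac{\nu}{1+\nu}.$$
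6. The size of the gain is $[\epsilon]=\sup_t\epsilon(t)(1+s(t))^\nu$.

A Borel set $\mathcal G\subset\mathcal B$ is *prevalent* (Hunt, Sauer and Yorke, 1992) if there is a compactly supported probability measure $\mu$ on $\mathcal B$ with

$$\mu\{V:U_0+V\in\mathcal G\}=1\quad\text{for every }U_0\in\mathcal B.$$

Prevalent sets are dense, and in finite dimensions they are the sets of full measure.

We call $y_0$ *$K$-admissible* if, for every $N$ and every $w=(w_k)_{0\le k<N}$, there is $v=(v_k)_{0\le k\le N}$ with

$$v_{k+1}-A_kv_k=w_k,\qquad\|v\|_{\kappa+2}\le K\|w\|_{2\kappa+2}.\tag{2.2}$$

For fixed $U$ and $\theta$ these points form a compact set $\Lambda_K$. Extending $w$ by zeros shows that (2.2) is then also solvable on every window $k_0\le k\le N$, with the same weights and the same $K$.

We need two standard facts about the symplectic group $Sp$. Let $e_1,\dots,e_n$ be the first $n$ coordinate vectors, and put $e_{d+1-i}=Je_i$ for $i\le n$. Let $F^i$ be the span of $e_1,\dots,e_i$, and let $\mathcal K$ be the orthogonal subgroup of $Sp$.

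- Every $M\in Sp$ equals $O_1\operatorname{diag}(\sigma_1,\dots,\sigma_d)O_2$ in this basis, with $O_1,O_2\in\mathcal K$.
- For every $M\in Sp$ there is $O\in\mathcal K$ with $MF^i=OF^i$.

The singular values of a symplectic matrix satisfy

$$\sigma_i\sigma_{d+1-i}=1,\qquad \sigma_i\ge1\ \text{ for } i\le n.\tag{2.3}$$

We also need an inequality for polynomials.

**Lemma** (Brudnyi and Ganzburg, 1973) Let $Q\neq0$ be a real polynomial of degree at most $D$, and let $\mathcal C\subset\mathbb R^N$ be a convex body. Then for $u>0$

$$\big|\{X\in\mathcal C:|Q(X)|\le u\sup_{\mathcal C}|Q|\}\big|\le4Nu^{1/D}|\mathcal C|.$$

**Remark on the initial point:** One cannot insist on $y_0=x_0$. Let $x=(q,p)$ and $H=(\xi(t),\sin2\pi q)$, where $\xi$ equals independent random signs on successive unit intervals. Let the gain be $\epsilon_0(1+t)^{-\rho}$ or $\epsilon_0t^{-\rho}$, with $\frac12<\rho<1$.

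If $x_0=y_0=0$, then $y\equiv0$. On the other hand, $q(t)$ converges to a random series $q_\infty$ whose law has no atoms. Hence, in the plane, $p(t)/s(t)\to\sin2\pi q_\infty\ne0$ almost surely, however small $\epsilon_0$ is. This contradicts Theorem 3.2 of Intrator (1990) as stated. The argument there treats the derivative of the averaged flow as bounded, and here it grows linearly.

## 3. Averaging on $[0,\infty)$

**Theorem 3.1** There is a prevalent set $\mathcal G\subset\mathcal B$ such that, for every $U\in\mathcal G$ and almost every $\theta$, the following holds for all gains and all $H$ satisfying conditions 1–3.

a. If $[\epsilon]<\infty$, then for almost every $\omega$ and almost every $x_0$ there is $y_0$ such that
$$|x(t)-y(t)|=O\big(s(t)^{-2}\big),\qquad t\to\infty.$$
The point $y_0$ can be taken in any preassigned set of full measure.

b. For fixed $B$ and $\gamma$,
$$\lim_{[\epsilon]\to0}\ \int_{\mathbb T^d}E\Big[\inf_{y_0}\ \sup_{t\ge0}|x(t)-y(t)|^2\Big]dx_0=0.$$

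For $\epsilon(t)=\epsilon_0(1+t)^{-\rho}$ with $\rho_*\le\rho\le1$, we have $1+s(t)\le C(1+\epsilon_0)(1+t)^{1-\rho_*}$. Since $\nu(1-\rho_*)=\rho_*$, it follows that $[\epsilon]\le C\epsilon_0(1+\epsilon_0)^\nu$. So for these gains (a) holds for every $\epsilon_0$, and (b) holds as $\epsilon_0\to0$.

The set $\mathcal G$ comes from the next theorem, which concerns only the averaged equation.

**Theorem 3.2** For $U$ in a prevalent set $\mathcal G\subset\mathcal B$ and almost every $(y_0,\theta)$:

a. If $\lambda_i=0$, there is $C=C(U,y_0,\theta)$ such that
$$C^{-1}l^{-\kappa}\le\sigma_i(A_{l,k})\le Cl^{\kappa}\qquad\text{for all }0\le k<l.$$
In particular, $\|A_{l,0}\|$ either grows exponentially or is $O(l^\kappa)$.

b. The point $y_0$ is $K$-admissible for some $K$.

We first construct $\mu$ and prove Theorem 3.2. Two further lemmas then give Theorem 3.1.

### The random Hamiltonian

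Let $h$ be the vector of the $3^d$ products $\prod_{i=1}^d a_i(x_i)$, where each $a_i$ is one of $1$, $\cos2\pi x_i$, $\sin2\pi x_i$. In one variable these three functions realize every 2-jet at every point. Hence, for every $x$, the linear map

$$\mathcal J_x:\ b\mapsto\big(J\nabla(b\cdot h)(x),\ J\nabla^2(b\cdot h)(x)\big)\in\mathbb R^d\times\mathfrak{sp}$$

is onto. Here $\mathfrak{sp}$ is the Lie algebra of $Sp$. The target has dimension $d'\le2d^2$.

Let $\chi$ be smooth and supported in $(0,1)$, with $\int\chi=1$. Let $\psi$ be smooth, supported in $(-1,1)^m$, and equal to $1$ on $[-\frac12,\frac12]^m$. For $j\ge1$ put

$$\ell_j=2^{-(\tau+1)j},\qquad\eta_j=\ell_j^{\,r+2},\qquad\psi_{j,z}(\vartheta)=\psi\big((\vartheta-z)/\ell_j\big),$$

where $z$ runs over the grid $\ell_j\mathbb Z^m/\mathbb Z^m$. Let the $b_{j,z}$ be independent and uniform on $[-\eta_j,\eta_j]^{3^d}$. For $0\le s\le1$ define

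$$V(x,s,\vartheta)=\sum_{j,z}\ell_j^{-1}\chi(s/\ell_j)\,\psi_{j,z}(\vartheta-\alpha s)\ b_{j,z}\cdot h(x).\tag{3.1}$$

Each term vanishes near $s=0$ and $s=1$, so it extends smoothly to $s\in\mathbb T$. The terms of level $j$ together have $C^r$ norm $O(\ell_j)$. Thus the law $\mu$ of $V$ has compact support in $\mathcal B$. Only large $j$ will matter, so the support can be made arbitrarily small by omitting the first levels.

Fix $U_0\in\mathcal B$ and put $U=U_0+V$. Let $\mathbb P$ and $\mathbb E$ refer to independent $V$, $y_0$, $\theta$, the last two uniformly distributed.

Near the identity we use on $Sp$ the chart $g(X)=(I+X)(I-X)^{-1}$, where $X\in\mathcal C=\{X\in\mathfrak{sp}:\|X\|\le\frac12\}$.

**Lemma 3.3** There is $C=C(d)$ such that, for all $M,M'\in Sp$, $1\le i\le d$ and $u>0$, with $F=M'F^i$,

$$\big|\{X\in\mathcal C:\operatorname{vol}(Mg(X)|F)\le u\,\pi_i(M)\}\big|\le Cu^{1/d^2}.$$

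**Proof:** The function $Q(g)=\operatorname{vol}(Mg|F)^2/\pi_i(M)^2$ is a homogeneous polynomial of degree $2i$ in the entries of $g$. Write $M=O_1\operatorname{diag}(\sigma)O_2$ and $F=O_3F^i$. Then $Q(O_2^{-1}O_3^{-1})=1$, so $\sup_{\mathcal K}Q\ge1$.

The polynomials of degree at most $2d$, restricted to $Sp$, form a finite-dimensional space. As $Sp$ is a connected analytic manifold, the supremum over $g(\mathcal C)$ is a norm on this space. Therefore $\sup_{g(\mathcal C)}Q\ge c(d)>0$.

Finally, $Q(g(X))\det(I-X)^{2i}$ is a polynomial in $X$ of degree at most $2d^2$, and $\det(I-X)$ lies between two positive constants on $\mathcal C$. The Brudnyi–Ganzburg inequality gives the result. ◇

Put $F_k^i=A_{k,0}F^i$. The next lemma says that these subspaces realize nearly the maximal growth on every time interval.

**Lemma 3.4** For $N=2^j$, let $\mathcal E_N$ be the event that

$$\operatorname{vol}(A_{l,k}|F^i_k)\ge N^{-\kappa_1}\pi_i(A_{l,k})\qquad\text{for all }0\le k<l\le N,\ 1\le i\le d.\tag{3.2}$$

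Then $\mathbb P(\mathcal E_N^c)\le CN^{-2}$, where $C$ may depend on $U_0$.

**Proof:** We may assume that $j$ is large. Fix $y_0,\theta,k,l,i$.

During the slow time interval $[k',k'+1]$, the argument of $\psi_{j,z}$ in (3.1) is the constant $\theta+k'\alpha$. Choose $z$ with $\psi_{j,z}(\theta+k\alpha)=1$. For $k'\ne k$ in $[0,N]$, the points $\theta+k\alpha$ and $\theta+k'\alpha$ are at distance at least $c_\alpha2^{-\tau j}$. This exceeds the diameter of the support of $\psi_{j,z}$. So, up to time $N$, the coefficient $b=b_{j,z}$ acts only during $[k,k+\ell_j]$.

Condition on all the other coefficients. Then $y_k$ and $F_k^i$ are fixed. Let $x'$ be the position at time $k+\ell_j$, and let $g$ be the derivative of the flow from $k$ to $k+\ell_j$ at $y_k$. We have

$$A_{l,k}=M(x')\,g,$$

where the function $M:\mathbb T^d\to Sp$ does not depend on $b$.

We next bound the density of $(x',g)$. Rescale $[k,k+\ell_j]$ to the unit interval, with time variable $u$. The Hamiltonian becomes $\ell_j\tilde U(x,u)+\chi(u)\,b\cdot h(x)$, where $\tilde U$ is independent of $b$ and uniformly bounded in $C^4$ as a function of $x$. The position and the derivative together solve an equation whose right side has $C^1$ norm $O(\ell_j)$ on the relevant region. Differentiating this equation in $b$ gives

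$$\partial_b(x',g)=\mathcal J_{y_k}+O(\ell_j),\qquad g=I+O(\ell_j).$$

In particular $g=g(X)$ with $X\in\mathcal C$.

By compactness of $\mathbb T^d$, we can choose $d'$ coordinates of $b$ on which $\mathcal J_{y_k}$ is invertible, with a uniformly bounded inverse. Freeze the remaining coordinates. The map from the chosen ones to $(x',X)$ is defined on a cube, and its derivative is within $O(\ell_j)$ of a fixed invertible matrix. It is therefore injective, with Jacobian bounded below. Hence $(x',X)$ has a density at most $C\eta_j^{-2d^2}$.

Since $\pi_i(A_{l,k})\le C\pi_i(M(x'))$, we can apply Lemma 3.3 for each $x'$ and integrate. The probability that (3.2) fails for the given $k,l,i$ is at most

$$C\eta_j^{-2d^2}N^{-\kappa_1/d^2}=CN^{-4}.$$

There are at most $dN^2$ such triples. ◇

### The growth of the linearized equation

**Proof of Theorem 3.2:** We show that (a) and (b) hold $\mathbb P$-almost surely. They define a Borel set of triples $(U,y_0,\theta)$, and $U_0$ is arbitrary, so Fubini's theorem then gives prevalence. Below, $N$ is always a power of $2$, with $N\ge2$. By the Borel–Cantelli lemma, almost surely $\mathcal E_N$ holds for all large $N$.

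*Part (a).* By (2.3) it is enough to prove the upper bound for $i\le n$. Put $L(k,l)=\log\sigma_i(A_{l,k})$. Then

$$0\le L(k,l)\le C(l-k).$$

Let $\Gamma_i(k)=\log\operatorname{vol}(A_{k,0}|F^i)$, $\Gamma_0=0$, and $\zeta=\Gamma_i-\Gamma_{i-1}$. On $\mathcal E_N$, the quantity $\log\pi_i(A_{l,k})-[\Gamma_i(l)-\Gamma_i(k)]$ lies in $[0,\kappa_1\log N]$, and the same is true with $i-1$ in place of $i$. Subtracting, we get

$$\big|L(k,l)-[\zeta(l)-\zeta(k)]\big|\le\kappa_1\log N,\qquad0\le k<l\le N.\tag{3.3}$$

Thus $L$ is almost additive. Since $L\ge0$, the function $\zeta$ is almost nondecreasing.

Let $\Omega_0$ be the $T$-invariant event $\{\lambda_i=0\}$, and put $I_N=\mathbb E[1_{\Omega_0}L(0,N)]$. On $\mathcal E_{2N}$, (3.3) gives

$$|L(0,2N)-L(0,N)-L(N,2N)|\le3\kappa_1\log2N.$$

Off $\mathcal E_{2N}$ the left side is $O(N)$. By stationarity and Lemma 3.4, $|I_{2N}-2I_N|\le C\log 2N$. By bounded convergence, $I_N/N\to0$. Summing the differences of $I_N/N$ over the larger dyadic scales gives

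$$I_N\le C\log N.\tag{3.4}$$

To turn this into an almost sure bound, put $D=\kappa_1\log N$ and divide $[0,N^2]$ into $N$ blocks of length $N$. Let $R$ be the number of blocks on which $L\ge5D$. On $\mathcal E_{N^2}$ the error in (3.3) is $2D$. So $\zeta$ increases by at least $3D$ across each of these $R$ blocks. It decreases by at most $2D$ across each of the at most $R+1$ intervals that remain. Hence

$$L(0,N^2)\ge3RD-2(R+1)D-2D=(R-4)D.$$

Using stationarity and (3.4),

$$N\,\mathbb P\big(\Omega_0,\ L(0,N)\ge5D\big)=\mathbb E[1_{\Omega_0}R]\le4+\frac{I_{N^2}}{D}+N\,\mathbb P(\mathcal E^c_{N^2})\le C.$$

So, almost surely on $\Omega_0$, we have $L(0,N)\le5D$ for all large $N$. For such $N$ and $0\le k<l\le N$, apply (3.3) on $[0,k]$, $[k,l]$, $[l,N]$ and $[0,N]$. This gives $L(k,l)\le L(0,N)+4D\le9D$. Taking $l\le N<2l$, we conclude that

$$\sigma_i(A_{l,k})\le C\langle l\rangle^{9\kappa_1}\qquad\text{for all }k<l,\ \text{ if }\lambda_i=0.\tag{3.5}$$

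From here to the end of the proof, constants may depend on $(U,y_0,\theta)$.

*Part (b).* Let $q\le n$ be the number of positive exponents, and put $p=2\kappa+2$. If $q\ge1$, then

$$\sigma_q(A_{l,k})\ge c\,\big(\langle l\rangle/\langle k\rangle\big)^{p}\qquad\text{for all }k<l.\tag{3.6}$$

Indeed, $\sigma_q(A_{l,k})\ge\sigma_q(A_{l,0})/\|A_{k,0}\|\ge c\,e^{\lambda_ql/2-C_0k}$, which proves (3.6) when $l\ge4C_0k/\lambda_q$. For the other pairs the ratio $\langle l\rangle/\langle k\rangle$ is bounded, and $\sigma_q\ge1$.

Put $i=d-q$ and $F_k=F_k^i$. Let $\Pi_k$ be the orthogonal projection onto $F_k^\perp$. For all $k<l$, with $M=A_{l,k}$, (3.2) gives

$$\operatorname{vol}(M|F_k)\ge c\langle l\rangle^{-\kappa_1}\pi_i(M).$$

The smallest singular value of $M|F_k$ is at least $\operatorname{vol}(M|F_k)/\pi_{i-1}(M)$. Also $1/\sigma_i=\sigma_{q+1}$, which obeys (3.5) if $q<n$ and is at most $1$ if $q=n$. Therefore

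$$\|(A_{l,k}|F_k)^{-1}\|\le C\langle l\rangle^{10\kappa_1}.\tag{3.7}$$

If $q\ge1$ and $e$ is a unit vector orthogonal to $F_k$, then

$$|\Pi_lMe|\operatorname{vol}(M|F_k)=\operatorname{vol}(M|F_k\oplus\mathbb Re)\le\pi_{i+1}(M).$$

Since $\sigma_{i+1}=1/\sigma_q$ and $\Pi_lM$ vanishes on $F_k$, (3.6) gives

$$\|\Pi_lA_{l,k}\|\le C\langle l\rangle^{\kappa_1}\big(\langle k\rangle/\langle l\rangle\big)^p.\tag{3.8}$$

This is trivially true for $q=0$ as well.

Now let $\|w\|_p\le1$, so that $|w_k|\le\langle k\rangle^{-p}$, and extend $w$ by zeros. We solve forward modulo $F_k$, and then backward inside $F_k$:

$$v'_l=\Pi_l\sum_{k<l}A_{l,k+1}w_k,\qquad w''_k=w_k+A_kv'_k-v'_{k+1},\qquad v''_k=-\sum_{l\ge k}A_{l+1,k}^{-1}w''_l.$$

By (3.8), both $|v'_k|$ and $|w''_k|$ are at most $C\langle k\rangle^{\kappa_1+1-p}$. Since $\Pi_{k+1}A_k\Pi_k=\Pi_{k+1}A_k$, we have $w''_k\in F_{k+1}$. Hence (3.7) applies, and

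$$|v''_k|\le C\langle k\rangle^{11\kappa_1+2-p}=C\langle k\rangle^{-\kappa-3}.$$

The sequence $v=v'+v''$ solves $v_{k+1}-A_kv_k=w_k$, and $\|v\|_{\kappa+2}\le C$. ◇

### Shadowing a set of trajectories

Admissibility is a property of almost every *averaged* trajectory, whereas Theorem 3.1 concerns almost every *random* one. The next lemma passes from the first to the second by showing that shadowing loses almost no measure.

**Lemma 3.5** Let $\tilde f_k=f_k+w_k$, where $w_k:\mathbb T^d\to\mathbb R^d$ and $\|w_k\|_{C^1}\le\delta_k$. Suppose $f_k$ and $\tilde f_k$ are $C^2$, with first and second derivatives bounded by $B_1$. Fix $k_0\ge0$ and put

$$Z=\sum_{k\ge k_0}\langle k\rangle^{2\kappa+2}\delta_k.$$

For $K\ge1$ and a compact set $\Lambda\subset\Lambda_K$, let $S$ be the set of points $x_{k_0}$ whose orbit $x_{k+1}=\tilde f_k(x_k)$ satisfies

$$|x_k-y_k|\le2KZ\langle k\rangle^{-\kappa-2},\qquad k\ge k_0,\tag{3.9}$$

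for some $y_0\in\Lambda$. There is $C_1=C_1(d,B_1)$ such that, if $C_1K^2Z\le1$, then

$$|S|\ge e^{-C_1K^2Z}|\Lambda|.$$

**Proof:** The $f_k$ preserve volume, so we may assume $Z>0$. Fix $N>k_0$. On sequences $x=(x_k)_{k_0\le k\le N}$ of points of $\mathbb T^d$ define

$$\Phi_u(x)=\big(x_{k+1}-f_k(x_k)-u\,w_k(x_k)\big)_{k_0\le k<N},\qquad0\le u\le1.$$

Give the domain the metric $\|\cdot\|_{\kappa+2}$ and the target the metric $\|\cdot\|_{2\kappa+2}$. Adjoints are taken in these metrics.

Let $\mathcal O$ be the open set of sequences at distance less than $3KZ$ from the trajectory of some $y_0\in\Lambda$. At such a sequence, $\mathcal D=D\Phi_u(x)$ differs from the operator $\mathcal L$ on the left of (2.2) by a block diagonal operator. The norm of the difference is at most

$$\sup_k\ \langle k\rangle^{\kappa}\big(B_1|x_k-y_k|+\delta_k\big)\le CKZ\le\frac1{2K}.$$

Admissibility means that $\|\mathcal L^*a\|\ge\|a\|/K$ for all $a$. Hence $\|\mathcal D^*a\|\ge\|a\|/(2K)$. The right inverse $\mathcal R=\mathcal D^*(\mathcal D\mathcal D^*)^{-1}$ then satisfies $\|\mathcal R\|\le2K$, and $\|(\mathcal D\mathcal D^*)^{-1}\|\le4K^2$.

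Put $w(x)=(w_k(x_k))_k$, so that $\|w(x)\|\le Z$. Consider on $\mathcal O$ the equation

$$\frac{dx}{du}=Y_u(x):=\mathcal R\,w(x).$$

This field is $C^1$ and has norm at most $2KZ$. Solutions starting on or near a trajectory from $\Lambda$ therefore exist up to $u=1$. Along them $\frac d{du}\Phi_u(x)=\mathcal D\mathcal Rw-w=0$. So the flow carries each trajectory from $\Lambda$ to an orbit of the maps $\tilde f_k$ that satisfies (3.9) for $k\le N$.

We bound the divergence of $Y_u$ uniformly in $N$. The vectors $e=\langle k\rangle^{-\kappa-2}\partial/\partial x_{k,i}$ form an orthonormal basis, and

$$\|\partial_e\mathcal D\|\le C\langle k\rangle^{-2},\qquad\|\partial_ew\|\le\langle k\rangle^{\kappa}\delta_k.$$

Differentiating the formula for $\mathcal R$ gives

$$\partial_e\mathcal R=(I-\mathcal R\mathcal D)(\partial_e\mathcal D)^*(\mathcal D\mathcal D^*)^{-1}-\mathcal R(\partial_e\mathcal D)\mathcal R.$$

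Since $I-\mathcal R\mathcal D$ is an orthogonal projection, $\|\partial_e\mathcal R\|\le8K^2\|\partial_e\mathcal D\|$. Therefore

$$|\operatorname{div}Y_u|\le\sum_e\|\partial_eY_u\|\le C\sum_{k\ge k_0}\big(K^2Z\langle k\rangle^{-2}+K\langle k\rangle^\kappa\delta_k\big)\le C_1K^2Z.$$

The map $x\mapsto(x_{k_0},\Phi_u(x))$ is a triangular change of coordinates with Jacobian $1$. In these coordinates the flow leaves the second component fixed. Hence the induced map $y_{k_0}\mapsto x_{k_0}$ on the level $\Phi_u=0$ is injective, and has the same Jacobian as the flow. That Jacobian is at least $e^{-C_1K^2Z}$.

Let $S_N$ be defined like $S$, with (3.9) required only for $k\le N$. The points $y_{k_0}$ with $y_0\in\Lambda$ fill a set of measure $|\Lambda|$, so $|S_N|\ge e^{-C_1K^2Z}|\Lambda|$. The sets $S_N$ are compact and decreasing. By compactness of $\Lambda$ their intersection is $S$. ◇

### The effect of mixing

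Let $t(s)$ be the inverse of $s(t)$. In the slow time the random equation reads

$$\frac{dx}{ds}=G(x,s)+\xi(x,s),\qquad \xi(x,s)=H(x,\omega,t(s))-G(x,s).$$

Let $\tilde f_k$ be its flow from $s=k$ to $s=k+1$, and put $\epsilon_k=\sup\{\epsilon(t):k\le s(t)\le k+1\}$. By condition 1, the first two derivatives of $f_k$ and $\tilde f_k$ are uniformly bounded.

**Lemma 3.6** There are random variables $\delta_k$ with $E\delta_k\le C\epsilon_k^\beta$ such that the random and averaged flows from time $k$ to any time $s\in[k,k+1]$ differ by at most $\delta_k$ in $C^1$. The constant $C$ depends only on $d$, $U$, $B$ and $\gamma$.

**Proof:** Put $W(x,s)=\int_k^s\xi(x,s')\,ds'$ for $s\in[k,k+1]$. On this interval $|t(s')-t(s'')|\ge|s'-s''|/\epsilon_k$. So conditions 2 and 3 give

$$E|W(x,s)|^2\le C\epsilon_k^\gamma\int_k^{k+1}\!\!\int_k^{k+1}|s'-s''|^{-\gamma}\,ds'ds''\le C\epsilon_k^\gamma.$$

The function $W$ is bounded and uniformly Lipschitz in the $d+1$ variables $(x,s)$. Hence $\sup|W|^{d+3}\le C\iint|W|^2\,dx\,ds$. It is also bounded in $C^3$ as a function of $x$. By interpolation,

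$$\Delta:=\sup_s\|W(\cdot,s)\|_{C^2}\le C\sup|W|^{1/3}.$$

Thus $E\Delta^{3d+9}\le C\epsilon_k^\gamma$, and so $E\Delta\le C\epsilon_k^\beta$.

Along a random solution, integration by parts gives

$$\int_k^s\xi(x(s'),s')\,ds'=W(x(s),s)-\int_k^sD_xW(x(s'),s')\,\frac{dx}{ds'}\,ds'=O(\Delta).$$

By Gronwall's inequality the two flows differ by $O(\Delta)$. The same argument applies to the equation together with its variational equation, and uses one more derivative of $W$. So the derivatives of the flows also differ by $O(\Delta)$. Take $\delta_k=C\Delta$. ◇

**Proof of Theorem 3.1:** Take $\mathcal G$ from Theorem 3.2. For $U\in\mathcal G$ and almost every $\theta$, we have $|\Lambda_K|\to1$ as $K\to\infty$. This is the only property of $(U,\theta)$ that we use.

Write $Z_{k_0}$ for the sum in Lemma 3.5, formed with the $\delta_k$ of Lemma 3.6. Since $\epsilon_k\le[\epsilon]\langle k\rangle^{-\nu}$ and $\nu\beta=2\kappa+4$,

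$$EZ_0\le C[\epsilon]^\beta.\tag{3.10}$$

When (3.9) holds, Lemma 3.6 and Gronwall's inequality extend it to the intermediate times:

$$|x(t)-y(t)|\le CKZ_{k_0}(1+s(t))^{-\kappa-2},\qquad s(t)\ge k_0.\tag{3.11}$$

For (b), fix $\eta>0$ and choose $K$ with $|\Lambda_K|>1-\eta$. By (3.10), $Z_0\to0$ in probability as $[\epsilon]\to0$. Apply Lemma 3.5 with $k_0=0$ and $\Lambda=\Lambda_K$. With probability tending to one, (3.11) makes $\inf_{y_0}\sup_t|x(t)-y(t)|$ at most $\eta$ for all $x_0$ outside a set of measure $2\eta$. The torus is bounded and $\eta$ is arbitrary, so (b) follows.

For (a), fix $\omega$ with $Z_0<\infty$, which holds almost surely. The determinant of $D\tilde f_k$ is bounded below by a positive constant, and it equals $1+O(\delta_k)$. Hence the diffeomorphism $x_0\mapsto x_{k_0}$ has Jacobian at least some $c(\omega)>0$, independent of $k_0$.

Given $\eta>0$, choose $K$ and a compact set $\Lambda\subset\Lambda_K$, contained in the preassigned set, with $|\Lambda|>1-\eta$. Since $Z_{k_0}\to0$, Lemma 3.5 gives $|S|>1-2\eta$ for large $k_0$. Thus (3.11) holds, with some $y_0\in\Lambda$, for all $x_0$ outside a set of measure $2\eta/c(\omega)$. Letting $\eta\to0$ proves (a). ◇

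Although the initial point has to move, long-run statistics can be compared at the *same* initial point. For a continuous function $\phi$ on $\mathbb T^d$, write

$$\bar\phi(y_0)=\lim_{t\to\infty}\frac1{s(t)}\int_0^t\phi(y(t'))\,\epsilon(t')\,dt'.$$

By Birkhoff's theorem this limit exists for almost every $(y_0,\theta)$. Let $\tilde\phi(x_0,\omega)$ be the same limit along the random solution.

**Corollary 3.7** Let $U\in\mathcal G$, let $\phi$ be continuous, and assume conditions 1–3 with fixed $B$ and $\gamma$. For almost every $\theta$, the limit $\tilde\phi$ exists for almost every $(x_0,\omega)$ when $[\epsilon]<\infty$. Moreover $\tilde\phi(x_0,\omega)-\bar\phi(x_0)\to0$ in measure as $[\epsilon]\to0$.

**Proof:** Existence follows from Theorem 3.1(a), with $y_0$ taken where $\bar\phi$ exists. By Lusin's theorem there are $K$ and a compact set $\Lambda\subset\Lambda_K$, of measure close to one, on which $\bar\phi$ is defined and continuous. Apply Lemma 3.5 with $k_0=0$. For $x_0\in\Lambda\cap S$ we have $\tilde\phi(x_0,\omega)=\bar\phi(y_0)$, where $y_0\in\Lambda$ and $|x_0-y_0|\le2KZ_0$. Uniform continuity and (3.10) finish the proof. ◇

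The roles of the two structural assumptions can now be seen. The Hamiltonian structure supplies the inequality $\sigma_n\ge1$, which makes $\zeta$ almost monotone. Without it, $\zeta$ could fluctuate like a random walk, which is the mechanism described by Sauer, Grebogi and Yorke. The Diophantine forcing ensures that the coefficient resampled in Lemma 3.4 acts only once. For a time-periodic system, close returns of the trajectory would spoil that step (cf. Kaloshin and Hunt, 2007).

## 4. An application to the randomized simulation of a Hamiltonian system

Suppose $U$ is the mean of finitely many terms $U_i\in\mathcal B$, each of which is cheaper to integrate than $U$. A randomized scheme follows one randomly chosen term at a time, as in the random batch methods of Jin, Li and Liu (2020). Let $\iota_0,\iota_1,\dots$ be independent, uniformly distributed indices, and put

$$H(x,\omega,t)=J\nabla_xU_{\iota_{\lfloor t\rfloor}}\big(x,s(t),\theta+\alpha s(t)\big).\tag{4.1}$$

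The $k$-th chosen term is followed for the slow time $\int_k^{k+1}\epsilon$, which is the step size. Conditions 1–3 hold for every $\gamma<1$. Throughout this section $U\in\mathcal G$, and $\theta$ is one of the phases for which $|\Lambda_K|\to1$.

### Decreasing steps

Take $\epsilon(t)=\epsilon_0(1+t)^{-\rho}$ with $\rho_*\le\rho\le1$. By Theorem 3.1, from almost every initial point the simulated trajectory is almost surely asymptotic to a true one. In a chaotic region it will in general separate from the true trajectory with the same initial point. Nevertheless, by Corollary 3.7, its long-run averages approach those of that trajectory in measure as $\epsilon_0\to0$ (for almost every phase).

### Constant steps

With errors of constant size $\delta$, Gronwall's inequality controls only a slow time of order $\log(1/\delta)$. Shadowing extends this to a power of $1/\delta$.

**Claim** Let $N=\lceil\delta^{-1/(4\kappa+7)}\rceil$.

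a. Let $w_k$ be vectors with $|w_k|\le\delta$, not depending on $x_0$, and let $x_{k+1}=f_k(x_k)+w_k$. For all $x_0$ outside a set of measure $o(1)$ as $\delta\to0$, there is $y_0$ with
$$\max_{k\le N}|x_k-y_k|\le\delta^{1/2}.$$
The bound on the measure is uniform in $(w_k)$.

b. Assume conditions 1–3 with fixed $B$ and $\gamma$ and a constant gain $\epsilon$, as in (4.1) with constant steps. Put $\delta=\epsilon^\beta$. For all $(x_0,\omega)$ outside a set of measure $o(1)$ as $\epsilon\to0$, there is $y_0$ with
$$\sup_{s(t)\le N}|x(t)-y(t)|\le\delta^{1/2}.$$

**Proof:** Replace $\tilde f_k$ by $f_k$ for $k\ge N$. In case (a), $Z_0\le\delta N^{2\kappa+3}=o(\delta^{1/2})$. In case (b), Lemma 3.6 gives $EZ_0\le C\delta N^{2\kappa+3}=o(\delta^{1/2})$.

Fix $K$ and apply Lemma 3.5 with $\Lambda=\Lambda_K$, using (3.11) for $s(t)\le N$ in case (b). As $\delta\to0$, the upper limit of the measure of the exceptional set is at most $1-|\Lambda_K|$. Now let $K\to\infty$. ◇

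## 5. Summary

For almost every $C^r$ Hamiltonian on a torus with Diophantine quasi-periodic forcing, a polynomially decreasing gain suffices for averaging on the infinite interval, with no stability or hyperbolicity. The noise is bounded and polynomially mixing. The conclusion holds for almost every phase and initial point, once the averaged solution is allowed its own initial point.

The threshold $\rho_*$ is explicit but very close to $1$, and we have not determined its best value. The result applies to every autonomous Hamiltonian after the addition of almost any small forcing (3.1). It does not certify any particular Hamiltonian, and it does not give prevalence within the autonomous or time-periodic classes. Thus it does not settle the conjecture of Grebogi et al., which concerns unforced maps and the time exponent $\frac12$.
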